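# STABILITY OF PATH SPACE FOR RECURRENT NEURAL NETWORKS WITH RELU ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent neural network (RNN) with ReLU activations is determined by its path values and one sign per hidden node. In this work, we ask whether this representation is stable. If two RNNs have close path values, do they have close outputs for some choice of the signs, and can one be deformed into the other by a short route in path space? The answer depends on how paths are weighted in time. We prove that stability holds, uniformly in the width and the sequence length, exactly when the weighting is a geometric discount up to constant factors. Without discount, the output difference is at most twice the $\ell^1$ path distance, with no assumption on the signs of the weights. Routes are longer than straight lines by a factor of at most 2 in $\ell^1$, which is optimal, and at most 3.12 in $\ell^2$. In contrast, basis paths admit no finite constant, and neither does any truncation to $T\ge2$ time-steps. The proofs rest on a *Core Method*, which prunes two networks simultaneously on the reduction graph. We also obtain the exact gradient for the metric of all paths in closed form.

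## 1 INTRODUCTION

ReLU networks are positively scale-invariant: a positive factor can be moved from the outgoing to the incoming weights of a hidden node without changing the output. The product of the weights along a path is unaffected by this operation. Path values have therefore been used to design optimizers (Neyshabur et al., 2015; Meng et al., 2019) and to compare networks (Gonon et al., 2025).

Anonymous (n.d.) constructed a path space for RNNs, whose number of paths grows with the sequence length. That work removes the time-steps by passing to the reduction graph. It shows that finitely many basis paths, each with at most one recurrent edge, determine all other path values when the weights are nonzero. With one sign per hidden node, they also determine the outputs.

However, these statements concern equal path values. An optimizer, or a perturbation bound, treats networks with *nearby* path values as nearby. Whether this is justified is a separate question. Path space is singular where nodes die, small weights can change sign, and an RNN reuses every such change at all time-steps.

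In this work, we answer the question in three steps. First, we show that any two networks have a common core on which all their weight signs can be made to agree, and that the paths outside the core are as small as the path distance. Second, we deduce stability with absolute constants when all paths are counted. Third, we show that geometric discounts are essentially the only weightings of time with this property.

Finally, we show that the stable metric can be used for optimization. Although it involves infinitely many paths, its exact gradient is computed on the reduction graph, with no choice of skeleton.

## 2 BACKGROUND

In this section, we fix notation and discuss the closest earlier results.

### 2.1 PATH REPRESENTATION OF RELU RNN

An RNN with $d$ inputs, $h$ hidden nodes, $K$ outputs and $m$ weights $w=(W^i,W^r,W^o)$ maps $x=(x_1,\dots,x_T)$ to
$$f_w(x)=W^oz_T,\qquad z_t=\max(W^ix_t+W^rz_{t-1},0),\qquad z_0=0 .$$

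Its *reduction graph* has one edge for each weight. We merge the inputs into a node $I$ and the outputs into a node $O$, keeping parallel edges, and write $H$ for the set of hidden nodes. For a walk $\sigma$, let $w(\sigma)$ be the product of its weights, with value 1 for the empty walk.

A *path* $p$ is a walk from $I$ to $O$. It may cross any number $\ell(p)$ of recurrent edges. Its value is $v_p=w(p)$, and $v(w)$ is the vector of all path values. The paths with $\ell(p)<T$ correspond bijectively to the paths of the unfolded network that end at time $T$. For a second network $w'$ we write $v'=v(w')$.

Given nonzero numbers $c_u$ with $c_I=c_O=1$, replace the weight of each edge $e:u\to y$ by $c_yw_e/c_u$. This preserves $v(w)$. If all $c_u>0$, it is a *positive rescaling* and also preserves $f_w$. If all $c_u=\pm1$, we call the result a *flip* of $w$. Flips can change $f_w$, which is why one sign per hidden node is needed.

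### 2.2 RELATED WORKS

On outputs, the closest result is the following, which we use in our proof.

**Fact 1** (Gonon et al., 2025). *Let $w,w'$ be weights of a bias-free ReLU network on a directed acyclic graph, with $w_ew'_e\ge0$ for every edge. Then $\|f_w(x)-f_{w'}(x)\|_1\le\|v-v'\|_1$ whenever $\|x\|_\infty\le1$.*

Those authors show that the sign assumption cannot simply be dropped. We show that flips are the only obstruction, at the price of a factor 2.

On routes, Kerner et al. (2018) prove that matrices of bounded rank can be joined within that set by curves at most $\sqrt2$ times longer than the straight line. This covers feedforward networks with one hidden layer in $\ell^2$. For equal signs in $\ell^1$, the geometric interpolation of Gonon et al. (2025) is a shortest route. We know of no earlier bound that is uniform in depth, either in $\ell^2$ or for arbitrary signs in $\ell^1$.

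On optimization, Path-SGD keeps a diagonal approximation of the metric of all paths (Neyshabur et al., 2015; 2016), while $\mathcal G$-SGD replaces it by the metric of a basis. Lebeurrier et al. (2026) approximate descent on all paths by rescaling, in order to avoid a large pseudo-inverse.

Several of our tools are borrowed. Occupancy-weighted Fisher metrics come from policy search (Bagnell & Schneider, 2003), and a normal form that decouples the metric is used for matrix product states (Haegeman et al., 2011). Section 4 adapts these two ideas. We also use mixtures of occupation measures, a reweighting in the style of Doob's transform, and Mazur's signed square root.

## 3 STABILITY OF PATH SPACE FOR RELU RNN

In this section, we define stability, state the main theorems, and describe the method behind them.

### 3.1 DEFINITION OF STABILITY

We begin with an example. Let $d=h=K=1$ and $w=(\varepsilon,1/\varepsilon,1)$ with $\varepsilon>0$ small. The two basis paths have values $(\varepsilon,1)$. Replacing $\varepsilon$ by $-\varepsilon$ gives a network $w'$ with values $(-\varepsilon,1)$ and the same $W^o$.

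On the input $(1,0)$, the first network outputs 1, while $w'$ and its flip output 0. Moreover, any deformation of one into the other makes the first basis path vanish, and the second then vanishes with it. So close basis paths imply neither close outputs nor a short route. Longer paths do distinguish the two networks, and we must decide how much they count.

**Definition 1 (Time Profile).** *A time profile is a sequence $\omega_0>0,\ \omega_1,\omega_2,\ldots\ge0$ in which every zero is followed only by zeros. Put $v^\omega_p=\omega_{\ell(p)}v_p$. For $q\in\{1,2\}$, let $V_q^\omega$ be the set of vectors $v^\omega(w)$ that lie in $\ell^q$. A route is a continuous curve in $V_q^\omega$, and its length is measured in $\ell^q$.*

**Definition 2 (Stability).** *A profile is* output-stable *with constant $C$ if the following holds for all $d,h,K$. Whenever $v^\omega(w),v^\omega(w')\in\ell^1$, there is a flip $w''$ of $w'$ such that*
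$$\|f_w(x)-f_{w''}(x)\|_1\le C\,\|v^\omega(w)-v^\omega(w')\|_1$$
*for every $T$ and every input with $\|x_{T-\ell}\|_\infty\le\omega_\ell$ for $0\le\ell<T$.*

*It is* $\ell^q$-route-stable *with constant $C$ if, for all $d,h,K$, any two points of $V_q^\omega$ are joined by a route of length at most $C$ times their distance.*

The same flip must serve all inputs and all time-steps. Routes follow path values only, so they do not distinguish a network from its flips.

### 3.2 CHARACTERIZING THE STABLE PATH SPACES

**Theorem 1.** *The profile $\omega\equiv1$ is*

1. *output-stable with constant $2$;*
2. *$\ell^1$-route-stable with constant $2$, and with no smaller constant;*
3. *$\ell^2$-route-stable with constant $2+\pi/\sqrt8<3.12$.*

Parts 2 and 3 turn local estimates into global ones. For instance, a function on the $\ell^2$ path space that is locally $\Lambda$-Lipschitz is globally $3.12\Lambda$-Lipschitz, whatever the width.

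**Theorem 2.** *For a time profile $\omega$, the following are equivalent:*

- *(a) it is output-stable;*
- *(b) it is $\ell^1$-route-stable;*
- *(c) it is $\ell^2$-route-stable;*
- *(d) there are $\gamma\ge0$ and $c_1,c_2>0$ with $c_1\gamma^\ell\le\omega_\ell\le c_2\gamma^\ell$ for all $\ell$, where $0^0=1$.*

*Under (d), the constants of Theorem 1 are valid after multiplication by $c_2/c_1$.*

Thus every truncation to $T\ge2$ time-steps is unstable, and so is every polynomially decaying profile.

### 3.3 IDENTIFYING A COMMON CORE THROUGH THE REDUCTION GRAPH

For a node $u$, define
$$\alpha_u=\sum_{\sigma:I\to u}w(\sigma)^2,\qquad \beta_u=\sum_{\sigma:u\to O}w(\sigma)^2,\qquad a_u=\sum_{\sigma:I\to u}w(\sigma)w'(\sigma),$$
and define $\alpha'_u,\beta'_u$ from $w'$. A network is *regular* if $0<\alpha_u,\beta_u<\infty$ at every hidden node. Regular networks may have zero weights. For an edge set $D$, let $v_D$ be the restriction of $v$ to the paths that use an edge of $D$. Unmarked norms are $\ell^2$ norms.

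> **Core Method** (threshold $0\le\kappa<1$)
>
> (1) Start with $D=\emptyset$.
>
> (2) For an edge $e\notin D$, restrict $v$ and $v'$ to the paths that use $e$ and avoid $D$. If the restrictions $X,X'$ satisfy $\langle X,X'\rangle\le\kappa\|X\|\|X'\|$, add $e$ to $D$.
>
> (3) Repeat until no edge can be added. The remaining edges and their endpoints form the *core*.

**Theorem 3.** *Let $v,v'\in\ell^2$. The Core Method returns a set $D$ with*
$$\langle v_D,v'_D\rangle\le\kappa\|v_D\|\|v'_D\|. \tag{1}$$
*Both networks are regular on the core. After a flip of $w'$, every core edge satisfies $w_ew'_e>0$, and every hidden core node satisfies $a_u>\kappa\sqrt{\alpha_u\alpha'_u}$, with these sums taken in the core.*

The proofs are in the Appendix, and we describe the idea here. Successive deletions remove disjoint sets of paths, so their costs do not accumulate with depth or time. By (1), the removed parts are no larger than a constant times their difference. A route then prunes the first network, moves between the two cores, and regrows the second network.

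## 4 OPTIMIZATION ALGORITHM IN THE STABLE PATH SPACE

In this section, we show that the $\ell^2$ metric of all paths is computable on the reduction graph. A discount $\gamma$ is handled by working with $\gamma W^r$ in place of $W^r$.

Let $\theta_u$ be the vector of weights leaving $u$. Thus $\theta_I$ is $W^i$, and the other $\theta_u$ are the columns of $W^r$ stacked on $W^o$. A regular network is *normal* if $\|\theta_u\|=1$ for all $u\in H$. Every regular network has a normal positive rescaling (Appendix A.1).

**Theorem 4.** *Normal networks $w,w'$ on the same graph satisfy*
$$\|v-v'\|^2=\sum_{u\in H\cup\{I\}}a_u\|\theta_u-\theta'_u\|^2. \tag{2}$$
*Along a smooth curve of normal networks,*
$$\|\dot v\|^2=\sum_{u\in H\cup\{I\}}\alpha_u\|\dot\theta_u\|^2. \tag{3}$$

**Theorem 5.** *Let $w$ be regular. Let $L$ be invariant under positive rescaling and differentiable at $w$, with gradient $g$. Put $J_I=0$, and $J_u=\sum_{e\text{ leaving }u}w_eg_e$ for $u\in H$. Then*
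$$\xi_e=\frac{g_e}{\alpha_u\beta_y}-\frac{J_u}{\alpha_u\beta_u}\,w_e\qquad(e:u\to y) \tag{4}$$
*minimizes $\frac12\|\partial v(w)\,\xi\|^2-\langle g,\xi\rangle$. That is, $-\xi$ is the exact steepest descent direction for the metric of all paths.*

For feedforward networks, the first term of (4) is the Path-SGD direction. Everything that its diagonal approximation omits is therefore one scalar per hidden node. For normal networks, (4) becomes weight normalization (Salimans & Kingma, 2016) of the outgoing weights, with learning rate $\eta/\alpha_u$.

> **Algorithm 1: Descent on all paths**
>
> Rescale the network to be normal. Then repeat:
>
> 1. Compute $g$ by backpropagation, and split it into blocks $g_u$ matching the $\theta_u$.
> 2. Solve $\alpha=(W^i\circ W^i)\mathbf 1+(W^r\circ W^r)\alpha$, where $\circ$ is the entrywise product.
> 3. Set $\theta_I\leftarrow\theta_I-\eta g_I$.
> 4. For $u\in H$, set $\theta_u\leftarrow\theta_u-\frac{\eta}{\alpha_u}\big(g_u-\langle g_u,\theta_u\rangle\theta_u\big)$, and divide $\theta_u$ by its norm.

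The update agrees with $-\eta\xi$ to first order. The iterates remain normal as long as every hidden node lies on a path of nonzero value.

**Computational Cost Analysis.** Beyond backpropagation, (4) costs $O(m+h^3)$ arithmetic operations, independently of the sequence length. On an acyclic graph, $\alpha$ and $\beta$ take one pass each, and the cost is $O(m)$.

**Remark.** The upper bounds of Theorem 1 and Theorems 3–5 hold, with the same proofs, for stacked RNNs and for feedforward networks of any depth with skip connections. Convolutional weight sharing is not covered.

## 5 EXAMPLES

This work is theoretical, and we make no claim about the empirical performance of Algorithm 1. In this section, we test the constants of Theorem 1 on two exact examples.

### 5.1 ROUTES

Let $d=h=K=1$, so that the points of path space are the vectors $c(1,r,r^2,\dots)$ with $|r|<1$. Put $r_j=2^{-1/2^j}$. Take the two unit vectors of $\ell^q$ with $c>0$ and $r=\pm r_n$. Their distance is $2r_n/(1+r_n)<1$ in $\ell^1$, and less than $\sqrt2$ in $\ell^2$.

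Let $\rho$ be the least norm along a route between them. The length is at least $2-2\rho$. If $\rho>0$, the ratio $r$ varies continuously and visits $r_n,\dots,r_0$ in order. The tail of a unit vector from index $2^j$ has norm $1/2$ when $r=r_j$, and $1/4$ when $r=r_{j-1}$. Since
$$\Big\|\frac{X}{\|X\|_q}-\frac{Y}{\|Y\|_q}\Big\|_q\le\frac{2\|X-Y\|_q}{\|X\|_q},$$
consecutive visits are at least $\rho/8$ apart. Hence the length is at least $\max(2-2\rho,\,n\rho/8)\ge 2n/(n+16)$.

Letting $n\to\infty$ shows that the $\ell^1$ constant 2 is optimal, and that the $\ell^2$ constant is at least $\sqrt2$.

### 5.2 OUTPUTS

Take $d=3$, $K=2$ and hidden nodes $u,y$. Weights not listed below are zero.

| | inputs $\to u$ | $u\to$ output 1 | $u\to y$ | input 3 $\to y$ | $y\to$ output 2 |
|---|---|---|---|---|---|
| $w$ | $(2,1,0)$ | $2$ | $1$ | $11$ | $1$ |
| $w'$ | $(-1,2,0)$ | $1$ | $-2$ | $11$ | $1$ |

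Here $\|v-v'\|_1=10$, but every flip $w''$ has an output error of 11:

| flipped nodes | input | $f_w$ | $f_{w''}$ |
|---|---|---|---|
| none | $(-1,1,0),(1,1,1)$ | $(6,11)$ | $(1,5)$ |
| $u$ | $(1,-1,0),(1,1,1)$ | $(6,12)$ | $(0,17)$ |
| $y$, or both | $(0,0,1)$ | $(0,11)$ | $(0,0)$ |

So the constant 1 of Fact 1 cannot be retained for RNNs with arbitrary signs.

## 6 CONCLUSION

We have determined when closeness of path values implies closeness of ReLU RNNs. We highlight three conclusions. (1) **Node signs are the only obstruction.** Once they are chosen, the distance between all path values controls the outputs at every sequence length. (2) **Time must be weighted geometrically.** Basis paths and finite horizons determine the network, but not stably. (3) **The reduction graph also carries the geometry.** Both the $\ell^2$ distance and its exact gradient are computed on it. The optimal output constant, which lies in $[1.1,2]$, and the optimal $\ell^2$ constant, which lies in $[\sqrt2,3.12]$, remain open.

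## REFERENCES

Anonymous. Path space for recurrent neural networks with ReLU activations. Manuscript under double-blind review, n.d.

J. A. Bagnell and J. Schneider. Covariant policy search. In *IJCAI*, 2003.

A. Gonon, N. Brisebarre, E. Riccietti, and R. Gribonval. A rescaling-invariant Lipschitz bound based on path-metrics for modern ReLU network parameterizations. In *ICML*, 2025. arXiv:2405.15006.

J. Haegeman, J. I. Cirac, T. J. Osborne, I. Pižorn, H. Verschelde, and F. Verstraete. Time-dependent variational principle for quantum lattices. *Physical Review Letters*, 107, 2011.

D. Kerner, H. M. Pedersen, and M. A. S. Ruas. Lipschitz normal embeddings in the space of matrices. *Mathematische Zeitschrift*, 2018. arXiv:1703.04520.

A. Lebeurrier, T. Vayer, and R. Gribonval. Path-conditioned training: a principled way to rescale ReLU neural networks. In *ICML*, 2026. arXiv:2602.19799.

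Q. Meng, S. Zheng, H. Zhang, W. Chen, Z.-M. Ma, and T.-Y. Liu. $\mathcal G$-SGD: Optimizing ReLU neural networks in its positively scale-invariant space. In *ICLR*, 2019.

B. Neyshabur, R. Salakhutdinov, and N. Srebro. Path-SGD: Path-normalized optimization in deep neural networks. In *NeurIPS*, 2015.

B. Neyshabur, Y. Wu, R. Salakhutdinov, and N. Srebro. Path-normalized optimization of recurrent neural networks with ReLU activations. In *NeurIPS*, 2016.

T. Salimans and D. P. Kingma. Weight normalization: A simple reparameterization to accelerate training of deep neural networks. In *NeurIPS*, 2016.

## APPENDIX

## A PROOF OF THEOREMS

We prove the theorems in the order in which they depend on one another.

### A.1 PRELIMINARIES

**Trimming.** Suppose $v(w)\in\ell^2$. Delete the edges and hidden nodes that lie on no path of nonzero value. The rest is regular. Indeed, for a nonzero walk $\sigma:u\to O$ we have $\alpha_uw(\sigma)^2\le\|v\|^2$, and $\beta_u$ is bounded in the same way.

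**Normal form.** Let $Q_{uy}=\sum_{e:u\to y}w_e^2$ for $u,y\in H$. A nonzero walk $\sigma:I\to u$ gives $w(\sigma)^2\sum_n(Q^n)_{uy}\le\alpha_y$. So $w$ is regular exactly when every hidden node lies on a nonzero path and $Q$ has spectral radius below 1. In that case $\alpha,\beta$ are the unique solutions of
$$\alpha_y=\sum_{e:u\to y}\alpha_uw_e^2,\qquad\beta_u=\sum_{e:u\to y}w_e^2\beta_y,\qquad\alpha_I=\beta_O=1. \tag{5}$$

Rescaling with $c_u=\sqrt{\beta_u}$ makes $\beta=1$ on $H$, so the result is normal. Conversely, suppose that $\|\theta_u\|=1$ on $H$ and every hidden node lies on a nonzero path. Then the $w_e^2$ at hidden nodes define a Markov chain that is almost surely absorbed at $O$. Hence $w$ is normal and $\beta=1$ on $H$.

**Smoothness.** The regular set is open. On a small complex neighbourhood of a regular point, the weights are dominated in modulus by those of one regular network. The finite truncations of $v$ therefore converge uniformly in $\ell^2$, and $w\mapsto v(w)$ is smooth.

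**Lengths.** Suppose the coordinates of a curve are continuous on $[0,1]$ and $C^1$ on $(0,1)$. By Minkowski's inequality, its length is at most $\int\|\dot v\|_q$, with coordinatewise derivatives. If this integral is finite, the curve is continuous in $\ell^q$.

### A.2 PROOF OF THEOREM 3

The sets of paths examined at the successive deletions partition the paths that use $D$. Summing their inequalities and applying Cauchy–Schwarz gives (1).

From now on, all walks lie in the core, which we may assume is nonempty. Every core edge has $\langle X,X'\rangle>\kappa\|X\|\|X'\|$. In particular $X,X'\ne0$, so both networks are regular on the core. Put $b_y=\sum_{\sigma:y\to O}w(\sigma)w'(\sigma)$. All such sums converge absolutely by Cauchy–Schwarz.

Fix a core edge $e:u\to y$. Let $S,S'$ be the vectors of values of the walks from $y$ to $O$ that avoid $e$. Cutting each path at its last use of $e$ gives
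$$\langle X,X'\rangle=a_uw_ew'_e\langle S,S'\rangle,\qquad\|X\|=\sqrt{\alpha_u}\,|w_e|\,\|S\|,$$
and the corresponding formula for $\|X'\|$. Therefore
$$|a_u|>\kappa\sqrt{\alpha_u\alpha'_u},\qquad a_uw_ew'_e\langle S,S'\rangle>0. \tag{6}$$

Next consider the walks from $y$ that end with their first use of $e$. Let $R$, $R'$ and $r$ be the sums of $w(\sigma)^2$, $w'(\sigma)^2$ and $w(\sigma)w'(\sigma)$ over them. Since $\beta_y=\|S\|^2+R\beta_y$ and $S\ne0$, we have $R<1$. Likewise $R'<1$, so $|r|<1$.

The same decomposition gives $\langle S,S'\rangle=(1-r)b_y$. By (6),
$$a_uw_ew'_eb_y>0\quad\text{for every core edge }e:u\to y. \tag{7}$$
Summing (7) over the edges leaving a hidden node $u$ gives $a_ub_u>0$.

Now flip in $w'$ every hidden core node with $a_u<0$. A flip at $u$ negates $a_u$ and $b_u$, and changes no other $a$ or $b$. Afterwards $a$ and $b$ are positive at all hidden core nodes, and $a_I=b_O=1$. Then (7) gives $w_ew'_e>0$, and (6) gives the bound on $a_u$. ∎

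### A.3 PROOF OF THEOREM 4

For $y\in H\cup\{O\}$ we have $a_y=\sum_{e:u\to y}a_uw_ew'_e$, and $a_O=\langle v,v'\rangle$. Summing over $y$ gives
$$\langle v,v'\rangle=\langle\theta_I,\theta'_I\rangle-\sum_{u\in H}a_u\big(1-\langle\theta_u,\theta'_u\rangle\big).$$
Taking the two networks equal shows that $\|v\|=\|\theta_I\|$ and $\|v'\|=\|\theta'_I\|$. Expanding $\|v-v'\|^2$ now gives (2).

Apply (2) to two nearby points of a smooth curve and divide by the squared increment of the parameter. In the limit $a_u\to\alpha_u$ by dominated convergence, and we obtain (3). ∎

### A.4 PROOF OF THEOREM 1

**Parts 1 and 2.** Write $\tilde s=\operatorname{sign}(s)\sqrt{|s|}$. This map is multiplicative and satisfies $(\tilde s-\tilde t)^2\le2|s-t|$. Apply Theorem 3 with $\kappa=0$ to the networks $\tilde w,\tilde w'$, whose path vectors $\tilde v,\tilde v'$ lie in $\ell^2$. By (1),
$$\|v_D\|_1+\|v'_D\|_1=\|\tilde v_D\|^2+\|\tilde v'_D\|^2\le\|\tilde v_D-\tilde v'_D\|^2\le2\|v_D-v'_D\|_1.$$
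Writing $v_C=v-v_D$ for the core part, we obtain
$$\|v_D\|_1+\|v_C-v'_C\|_1+\|v'_D\|_1\le2\|v-v'\|_1. \tag{8}$$

Let $w''$ be the flip of $w'$ supplied by Theorem 3. Consider four networks in order: $w$, then $w$ with $D$ set to zero, then $w''$ with $D$ set to zero, and finally $w''$. Consecutive networks have no weights of opposite sign. For any $T$, apply Fact 1 to the three consecutive pairs of unfolded networks. Together with (8), this proves part 1.

For part 2, join the same four networks. On the outer legs, scale the weights in $D$ linearly. On the middle leg, give each core edge the weight $\operatorname{sign}(w_e)|w_e|^{1-\tau}|w''_e|^\tau$. Every path value is monotone on each leg, so the total length equals the left side of (8). Optimality was shown in Section 5.1.

**Part 3.** Monotonicity no longer determines the length in $\ell^2$. We construct different legs in two lemmas.

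**Lemma 1.** *If $v=v(w)\in\ell^2$ and $D$ is any edge set, then $v$ and $v-v_D$ are joined by a route of length at most $\sqrt2\,\|v_D\|$.*

*Proof.* We may assume that $M=\|v_D\|^2>0$ and, after trimming and rescaling, that $w$ is normal. For $y\in H\cup\{O\}$, let $s_y$ be the probability that the Markov chain started at $y$ reaches $O$ without using $D$. For $0<\tau\le1$, put
$$n_y=s_y+\tau(1-s_y),\qquad\varphi_y=s_y/n_y.$$
Multiply the weight of each edge of $D$ with head $y$ by $\sqrt{\tau/n_y}$. Call the resulting path vector $v(\tau)$. Then $v(1)=v$, and paths avoiding $D$ keep their values.

If a path $p$ uses $D$ exactly $k\ge1$ times, cut it after each use into walks $\sigma_0,\dots,\sigma_k$. Let $y_i$ be the first node of $\sigma_i$. Then
$$v_p(\tau)^2=\tau M\cdot\frac{w(\sigma_0)^2}{M}\cdot\prod_{i=1}^{k-1}\frac{\tau\,w(\sigma_i)^2}{n_{y_i}}\cdot\frac{w(\sigma_k)^2}{n_{y_k}}. \tag{9}$$

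The factors after $\tau M$ describe a random process. It first draws $\sigma_0$; these probabilities sum to 1 because $\beta=1$ on $H\cup\{O\}$. From a node $y$, it then does one of two things:

- It draws a walk to $O$ that avoids $D$, and stops. This has total probability $s_y/n_y=\varphi_y$.
- It draws a walk ending with its first use of $D$, and continues. This has total probability $\tau(1-s_y)/n_y=1-\varphi_y$.

Thus (9) reads $v_p(\tau)^2=\tau M\Pr(p)$. In particular, $v(\tau)\to v-v_D$ as $\tau\to0$.

Since $\tau\frac{d}{d\tau}\log(\tau/n_y)=\varphi_y$, we have $\dot v_p=v_pF/(2\tau)$, where $F=\sum_{i\ge1}\varphi_{y_i}$. Condition on any history up to $y_i$. The expectation of $\sum_{j\ge i}\varphi_{y_j}$ is then the probability of eventually stopping, which is at most 1. Hence
$$\mathbb E F^2\le2\,\mathbb E\sum_i\varphi_{y_i}\sum_{j\ge i}\varphi_{y_j}\le2\,\mathbb EF\le2 .$$
It follows that $\|\dot v\|^2\le M/(2\tau)$. The length is at most $\int_0^1\sqrt{M/(2\tau)}\,d\tau=\sqrt{2M}$. ∎

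**Lemma 2.** *Let $w,w'$ be normal, with $w_ew'_e>0$ on every edge. Then $v$ and $v'$ are joined by a route whose squared length is at most $\pi^2E/8$, where*
$$E=\sum_{u\in H\cup\{I\}}\sqrt{\alpha_u\alpha'_u}\,\|\theta_u-\theta'_u\|^2 .$$

*Proof.* Put $\alpha_u(\tau)=(1-\tau)\alpha_u+\tau\alpha'_u$ and $\lambda_u=\tau\alpha'_u/\alpha_u(\tau)$. For an edge $e$ leaving $u$, define $w_e(\tau)$, with the sign of $w_e$, by
$$w_e(\tau)^2=(1-\lambda_u)w_e^2+\lambda_uw_e'^2 .$$
This network is normal. Moreover,
$$\alpha_u(\tau)w_e(\tau)^2=(1-\tau)\alpha_uw_e^2+\tau\alpha'_uw_e'^2,$$
so $\alpha(\tau)$ solves (5) for $w(\tau)$. By (3),
$$\|\dot v\|^2=\sum_u\alpha_u(\tau)\dot\lambda_u^2\sum_{e\text{ leaving }u}\frac{(w_e'^2-w_e^2)^2}{4w_e(\tau)^2}.$$

Since $\dot\lambda_u=\alpha_u\alpha'_u/\alpha_u(\tau)^2$, we have
$$\sqrt{\tau(1-\tau)}\,\alpha_u(\tau)\dot\lambda_u=\sqrt{\alpha_u\alpha'_u}\sqrt{\lambda_u(1-\lambda_u)} .$$
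For $A,B>0$, the substitution $\lambda=s^2/(1+s^2)$ and partial fractions give
$$\int_0^1\frac{\sqrt{\lambda(1-\lambda)}\,d\lambda}{(1-\lambda)A^2+\lambda B^2}=\int_0^\infty\frac{2s^2\,ds}{(1+s^2)^2(A^2+B^2s^2)}=\frac{\pi}{2(A+B)^2}.$$
Change variables from $\tau$ to $\lambda_u$ in each term, with $A=|w_e|$ and $B=|w'_e|$. This yields
$$\int_0^1\sqrt{\tau(1-\tau)}\,\|\dot v\|^2\,d\tau=\frac{\pi E}{8}.$$
The lemma follows from Cauchy–Schwarz and $\int_0^1d\tau/\sqrt{\tau(1-\tau)}=\pi$. ∎

To finish part 3, put $c=\pi/\sqrt8$ and apply Theorem 3 with $\kappa=c/(2+c)$. Write $\delta_D=\|v_D-v'_D\|$ and $\delta_C=\|v_C-v'_C\|$. By (1),
$$\delta_D^2\ge\|v_D\|^2+\|v'_D\|^2-2\kappa\|v_D\|\|v'_D\|\ge\frac{1-\kappa}{2}\big(\|v_D\|+\|v'_D\|\big)^2 .$$
By Lemma 1, the two outer legs have total length at most $2\delta_D/\sqrt{1-\kappa}$.

Make both cores normal, which preserves $a_u>\kappa\sqrt{\alpha_u\alpha'_u}$. By (2), $E\le\delta_C^2/\kappa$, so Lemma 2 gives a middle leg of length at most $c\,\delta_C/\sqrt\kappa$. If the core is empty, no middle leg is needed.

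Finally $\delta_D^2+\delta_C^2=\|v-v'\|^2$, so the whole route has length at most
$$\sqrt{\frac4{1-\kappa}+\frac{c^2}{\kappa}}\;\|v-v'\|=(2+c)\|v-v'\|.\qquad∎$$

### A.5 PROOF OF THEOREM 2

**Sufficiency of (d).** Suppose $\gamma>0$, and let $\bar w=(W^i,\gamma W^r,W^o)$. Then $v^\omega(w)$ is the image of $v(\bar w)$ under a fixed diagonal map with entries in $[c_1,c_2]$. So (b) and (c) follow from Theorem 1.

By positive homogeneity, $f_w(x)=f_{\bar w}(\bar x)$, where $\bar x_{T-\ell}=\gamma^{-\ell}x_{T-\ell}$. The entries of $\bar x$ are bounded by $c_2$, which gives (a).

If $\gamma=0$, only $x_T$ can be nonzero and only paths with $\ell(p)=0$ count. The proof of Theorem 1 then applies to the graph without recurrent edges.

**Necessity for finite support.** Let $n$ be the last index with $\omega_n>0$. If $n=0$, then (d) holds. Otherwise take $d=h=K=1$ and $w=(\varepsilon^n,1/\varepsilon,1)$ with $\varepsilon>0$, and obtain $w'$ by replacing $\varepsilon$ with $-\varepsilon$. The path with $k$ recurrent edges has value $v_k=(\pm\varepsilon)^{n-k}$. So the weighted distance is $O(\varepsilon)$ in both norms.

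On any route, $v_{n-1}$ vanishes somewhere. There $v_n=W^rv_{n-1}=0$, so the length is at least $\omega_n$.

On the input $(\omega_n,0,\dots,0)$ of length $n+1$, the network $w$ outputs $\omega_n$. Both flips of $w'$ have a negative recurrent weight and output 0. Letting $\varepsilon\to0$ refutes (a), (b) and (c).

**Necessity for positive profiles.** Suppose that (a), (b) or (c) holds with constant $C$. Fix $j,k\ge1$, and take $d=2$, $K=1$, $h=1+j+k$. Distinguish a hidden node $u$ and four walks:

- Entrance 0 is the edge from the first input to $u$.
- Entrance 1 goes from the second input through $j$ other hidden nodes to $u$.
- Exit 0 is the edge from $u$ to the output.
- Exit 1 goes from $u$ through the remaining $k$ hidden nodes to the output.

Let $A_0,A_1,B_0,B_1$ be their values. The four resulting paths have weighted values $X_{ab}=\omega_{aj+bk}A_aB_b$. Every network therefore satisfies
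$$X_{00}X_{11}=R\,X_{01}X_{10},\qquad R=\frac{\omega_0\omega_{j+k}}{\omega_j\omega_k}. \tag{10}$$

Put $r=\min(R,1/R)$. Choose $w$ positive on these four walks and zero elsewhere, so that one diagonal of the array $X$ is $(1,1)$ and the other is $(\sqrt r,\sqrt r)$. This is possible because every positive solution of (10) is attained.

Obtain $w'$ by negating one edge of entrance 0 and one edge of the exit paired with it on the unit diagonal. The unit entries are unchanged, and the other two change sign. So the distance is at most $4\sqrt r$ in both norms.

On any route, an entry that changes sign vanishes somewhere. By (10), an entry of the unit diagonal then vanishes too. The length is thus at least 1.

In every flip of $w'$, the values $A_0$ and $A_1$ have opposite signs. Take the entrance with negative value, and let $\ell$ be the number of recurrent edges on its unit path. Feed the single value $\omega_\ell$ to its input at time $T-\ell$, and zero elsewhere. The network $w$ outputs 1. In the flipped network, the first negative edge of this entrance blocks the signal, and the output is 0.

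In all three cases, $4C\sqrt r\ge1$. Hence $\psi(n)=\log(\omega_n/\omega_0)$ satisfies
$$|\psi(j+k)-\psi(j)-\psi(k)|\le M:=\log(16C^2)\qquad(j,k\ge1).$$
So $\psi+M$ is subadditive and $\psi-M$ is superadditive. By Fekete's lemma, $\psi(n)/n$ has a finite limit $\mu$, and
$$\frac{\psi(n)-M}{n}\le\mu\le\frac{\psi(n)+M}{n}\qquad(n\ge1).$$
This is (d) with $\gamma=e^\mu$. ∎

### A.6 PROOF OF THEOREM 5

Under a positive rescaling, $\alpha_u$ is multiplied by $c_u^2$, $\beta_u$ by $c_u^{-2}$, and $g_e$ by $c_u/c_y$, while $J_u$ is unchanged. Thus (4) is multiplied by $c_y/c_u$, exactly as a tangent vector is. We may therefore assume that $w$ is normal.

Let $N$ be the smooth map that sends a regular network to its normal rescaling. Since $v\circ N=v$ and $L\circ N=L$, replacing $\xi$ by $\partial N(w)\xi$ does not change the objective. So it suffices to minimize over directions with $\langle\xi_u,\theta_u\rangle=0$ for all $u\in H$.

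Each such direction is tangent to a curve of normal networks. By (3), the objective equals
$$\sum_{u\in H\cup\{I\}}\Big(\frac{\alpha_u}{2}\|\xi_u\|^2-\langle g_u,\xi_u\rangle\Big).$$
Its minimizer is $\xi_I=g_I$ and $\xi_u=(g_u-J_u\theta_u)/\alpha_u$ for $u\in H$. Since $\beta=1$ on $H\cup\{O\}$, this is (4). ∎
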